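# Stateful Stackelberg Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal strategy to commit to in a one-shot game can be found by linear programming. We study the same task in two-player discounted *stochastic* games, where the leader may use the whole history and recommend actions to the follower. Letchford, MacDermed, Conitzer, Parr and Isbell (2012) gave an approximation algorithm for this problem and left its exact complexity unresolved. We show that it is *undecidable*. Deciding whether the leader can secure a given utility is $\Pi^0_1$-complete, for every fixed discount factor and with at most two actions per player in each state. With a finite horizon the problem is PSPACE-complete. When the players take turns, the infinite-horizon problem can be solved exactly in polynomial time after solving one zero-sum game. This also gives an exact polynomial-time algorithm for infinite-horizon planning with participation constraints. All three results build on an idea with a parallel in stateful strategic regression: the dual variables of per-round constraints add up to a linear assessment, against which the chosen behavior is optimal.

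## 1 Introduction

Inspectors, employers and platforms often announce a policy and let another party respond. For a single interaction, the best policy to announce can be computed in polynomial time [5]. Many relationships, however, last for many rounds and pass through changing circumstances. The *leader* (she) can then motivate the *follower* (he) with promises about the future, and each promise constrains her later choices.

Letchford et al. [12] posed this problem for stochastic games. They proved NP-hardness when the leader's memory is bounded or she cannot send signals. For a leader with both unbounded memory and signals, they gave an approximation algorithm, but neither an exact algorithm nor a hardness result. This case looks benign, because the achievable utilities at each state form a convex set in the plane. To our knowledge, its complexity has remained open.

**Assessments that accumulate.** Our approach resembles the analysis of stateful strategic regression by Harris, Heidari and Wu [10]. There, effort carries over to later rounds, and a linear program constrains the accumulated features in every round. Its dual variables form a linear assessment policy, so today's effort is priced by a *sum of multipliers* from later rounds.

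Commitment has the same structure with time reversed. A reward paid to the follower today helps to satisfy all of his earlier incentive constraints, so it is priced by the sum of the earlier multipliers. We treat this sum as a state and ask what it can compute.

**Example 1.1.** A worker can leave his job and take goods of expected value $y$. His employer can lower $y$ by auditing, at cost $c$ per unit. If the worker expects utility $u$ from staying, she audits just enough to make $y=u$. Each extra unit of future utility for the worker therefore saves her $c$ today. After audit stages with costs $c_1,\dots,c_k$, she acts as if she valued the worker's rewards at weight $c_1+\dots+c_k$. A game with few states can thus make her track a number that takes very many values.

**Overview of results and methods.** We prove the following.

1. The general problem is $\Pi^0_1$-complete, that is, equivalent to the non-halting problem. No algorithm finds even the first move of an optimal policy (Theorem 4.1).
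2. The finite-horizon problem is PSPACE-complete. Unless P = PSPACE, accuracy $\epsilon$ cannot be reached in time polynomial in the input and $\log(1/\epsilon)$ (Theorem 4.5).
3. In turn-taking games, an optimal policy needs only linearly many memory states. It can be computed exactly in polynomial time from the follower's zero-sum values (Theorem 5.1 and Corollary 5.2).

The difference lies in how the weight on the follower's rewards can change. With simultaneous moves, a $2\times2$ stage applies an affine map to it, which suffices to simulate a Turing machine. With turn-taking, it only jumps up to one of a few thresholds.

### 1.1 Related work

Bošanský et al. [3] give exact algorithms for commitment with signals in several classes of finite games, including simultaneous-move games presented as explicit trees. The closest results to ours are due to Zhang, Cheng and Conitzer. They solve finite-horizon turn-taking stochastic games exactly in polynomial time [19]. They do the same for finite-horizon planning with participation constraints, and approximate its discounted version with running time polynomial in $\log(1/\epsilon)$ [18]. We extend both exact results to the infinite horizon, and show that they do not extend to simultaneous moves unless P = PSPACE. Approximation algorithms for more general models [6, 7] discretize sets of continuation values in the style of [1], and are consistent with our lower bounds.

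Harris et al. [10] build on a one-round duality argument of Kleinberg and Raghavan [11]. We use a similar method, but none of their theorems. Accumulated multipliers also underlie Marcet and Marimon's recursive contracts [13], and Theorem 3.3 is a version of that recursion. Threshold rules are familiar from the economics of limited commitment [16]. Our algorithm finds its thresholds in decreasing order, as a classical algorithm for Gittins indices does [17].

Our reductions borrow prime-power coding of counters [14] and the use of chance as a universal quantifier (see, e.g., [8]). Chodil and Kučera [4] represent counter values by extreme points of a convex set in a different undecidability proof. Our contribution is to implement these devices through the incentive constraints of a single follower.

## 2 Problem formulation

A game has a finite state set $S$, an initial state $s_0$, and finite action sets $A_s$ for the leader and $B_s$ for the follower. If they play $(a,b)$ in state $s$, they receive $r^L(s,a,b)$ and $r^F(s,a,b)$, and the next state is $t$ with probability $P(t\mid s,a,b)$. Each player maximizes the expected sum of rewards, with round $\tau\ge0$ discounted by $\delta^\tau$ for some $\delta\in(0,1)$. All data are rational and written in binary. States and past actions are public.

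**Commitment.** The leader commits to a *policy*, which maps each history to a distribution over pairs $(a,b)$. She plays $a$. The follower is told only the recommendation $b$, and may play any action. The policy is *obedient* if always following the recommendation is a best response.

Let $\mathrm{OPT}$ be the leader's largest utility over obedient policies. The problem **Commit** asks, given a game and a rational $\theta$, whether $\mathrm{OPT}\ge\theta$.

In the variant *without signals*, she commits only to her own behavior, and the follower best responds with ties broken in her favor. Its value is at most $\mathrm{OPT}$, since she could recommend that response.

**Threats.** Let $p(s)$ be the follower's value in the zero-sum game with payoffs $r^F$ started at $s$, and put
$$D(s,a,b)=r^F(s,a,b)+\delta\sum_tP(t\mid s,a,b)\,p(t).$$
By Shapley's theorem [15], both players have optimal stationary strategies in that game. Moreover, $p$ is the unique vector for which each $p(s)$ is the value of the matrix game $D(s,\cdot,\cdot)$.

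**Special cases.** A game is *turn-taking* if $|A_s|=1$ or $|B_s|=1$ at every state. It is *acyclic* if its only cycle is the loop at an absorbing state $\bot$ with zero rewards. Games with a finite horizon written in unary unfold into acyclic games.

## 3 Equilibrium characterization

As in [10], we optimize over the behavior that can be incentivized. A *plan* is a policy restricted to histories in which the follower has always obeyed. Let $U_\tau=\sum_{j\ge\tau}\delta^{j-\tau}r^F_j$ be his onward utility under the plan.

**Definition 3.1 (Incentivizable plan).** A plan is *incentivizable* if, for every history $h$ that reaches a state $s$ in round $\tau$ and all distinct $b,b'\in B_s$,
$$\mathbb E\Big[\mathbf 1\{h\text{ occurs and }b\text{ is recommended}\}\,\big(U_\tau-D(s,a_\tau,b')\big)\Big]\ge0. \tag{1}$$

Let $K_s$ be the set of leader–follower utility pairs $(v,u)$ of incentivizable plans started at $s$.

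**Proposition 3.2.** A plan extends to an obedient policy if and only if it is incentivizable. Each $K_s$ is nonempty, compact and convex.

### 3.1 Multipliers add up to a linear assessment

For a *weight* $\lambda\ge0$, assess a plan by $v+\lambda u$. Define
$$G_s(\lambda)=\max_{(v,u)\in K_s}(v+\lambda u),$$
$$Q_{s,a,b}(\lambda)=r^L(s,a,b)+\lambda r^F(s,a,b)+\delta\sum_tP(t\mid s,a,b)\,G_t(\lambda).$$
Thus $\mathrm{OPT}=G_{s_0}(0)$.

**Theorem 3.3 (Accumulation).** For every $s$ and $\lambda\ge0$,
$$G_s(\lambda)=\max_{b}\ \inf_{\mu\ge0}\ \max_a\Big\{Q_{s,a,b}(\lambda+|\mu|)-\sum_{b'\ne b}\mu_{b'}D(s,a,b')\Big\}, \tag{2}$$
where $\mu=(\mu_{b'})_{b'\neq b}$ and $|\mu|=\sum_{b'\ne b}\mu_{b'}$.

In words, today's multipliers are added to the weight, and the future is assessed at the new weight. Appendix A proves both statements.

## 4 Equilibrium computation with simultaneous moves

**Theorem 4.1 (Undecidability).** Commit is $\Pi^0_1$-complete. Hardness holds for every fixed rational $\delta\in(0,1)$, with $|A_s|,|B_s|\le2$, and also without signals. On this class, no algorithm computes the first-round probabilities of an optimal policy to within $1/3$.

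**Outline of the construction.** Write the weight as $\lambda=1+z$ and let $w=v+u$. The assessment becomes $w+zu$. Throughout the hardness constructions, points of $K_s$ are written in the coordinates $(w,u)$.

Each state $s\ne\bot$ receives a *curvature* $\kappa_s\in(0,1]$. For $z\ge-1$, define its *deficit* and *target* by
$$\Delta_s(z)=z^2-\frac{G_s(1+z)}{\kappa_s},\qquad T_s(z)=\kappa_s\,(-z^2,\ 2z).$$
The target has assessment exactly $\kappa_sz^2$. We store counters in $z$, and arrange that the deficit vanishes only when a computation on those counters accepts.

The follower has a choice only at *scaling states*. Such a state $s$ has a rational factor $\alpha\ne0$, a successor $t$, and a probability $\rho>0$. The leader chooses $y\in\{-2,2\}$.

| Follower's action | $r^L$ | $r^F$ | Next state |
|---|---|---|---|
| comply | $(1-\alpha)y$ | $(\alpha-1)y$ | $t$ with probability $\rho$, otherwise $\bot$ |
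| defect | $-\alpha y-L$ | $\alpha y$ | $\bot$ |

We require $\kappa_s=\delta\rho\alpha^2\kappa_t$ and set $L=\kappa_s+\alpha^2/\kappa_s$.

**Lemma 4.2 (Scaling).** Let $s$ be a scaling state, and let $\alpha z\ge z\ge-1$.

1. $\Delta_s(z)\ge\min\{1,\ \Delta_t(\alpha z)/\alpha^2\}$.
2. Suppose $|\alpha z|\le1$ and the continuation at $t$ is worth $T_t(\alpha z)$. Then the leader has a mixed action for which recommending *comply* satisfies (1) at $s$ and yields $T_s(z)$.

The weight can never decrease. Nevertheless, $|z|$ can shrink while $z<0$, a negative factor flips its sign, and $|z|$ can then grow. So counters can first be raised and then lowered.

**Definition 4.3 (Countdown program).** A *countdown program* with $d$ counters is a finite directed graph with a start node and four kinds of nodes. Acceptance of vectors $n\in\mathbb N^d$ is the least relation satisfying these rules.

- A ZERO node has no successor and accepts $0$.
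- A $\mathrm{DEC}_i$ node has one successor, and accepts $n+e_i$ if the successor accepts $n$.
- An OR node has two successors, and accepts $n$ if either does.
- An AND node has two successors, and accepts $n$ if both do.

Every cycle must contain a DEC node.

For a program with $m$ nodes, let $k_i$ be the least power of the $i$th prime that is at least $\delta^{-m}$. Encode $n$ by $z(n)=\prod_ik_i^{-n_i}\in(0,1]$. This encoding is injective.

**Lemma 4.4 (Simulation).** From a countdown program one can build, in polynomial time, a game whose states are its nodes and $\bot$, such that the following hold at every node $s$.

1. For $z>0$ we have $\Delta_s(z)\ge0$, with equality only if $z=z(n)$ for some $n$ accepted by $s$.
2. If $s$ accepts $n$, then $T_s(z(n))$ is achieved by an incentivizable plan that never recommends *defect*.

*Proof sketch of Theorem 4.1.* Given a Turing machine, we build a two-counter program that accepts every vector exactly when the machine never halts. Play starts at $z=-1$. Chance raises the counters for a random time, flips the sign of $z$, and enters the program. The initial deficit is zero exactly when every vector is accepted. Appendix B gives complete proofs of the theorem and both lemmas.

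### 4.1 What if the number of rounds is bounded?

**Theorem 4.5.** Commit is PSPACE-complete on acyclic games. For every fixed $\delta$, it is PSPACE-hard to approximate $\mathrm{OPT}$ within an error given in binary, even with rewards in $[-1,1]$ and $|A_s|,|B_s|\le2$.

*Proof sketch.* An acyclic countdown program can evaluate a quantified Boolean formula. For the upper bound, complementary slackness in (2) shows that each $G_s$ has only exponentially many linear pieces, which can be recomputed on demand. The full proof is in Appendix C.

## 5 Equilibrium computation for turn-taking games

We solve a slightly more general problem. A *floored MDP* has a finite node set $V$. An action $c$ at node $i$ has rewards $r^L(i,c),r^F(i,c)$ and substochastic transition probabilities $P(j\mid i,c)$, where missing mass ends the process. Under every policy and from every node, the process survives two steps with probability at most some $\delta<1$.

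Each node has a *floor* $\ell_i$. A randomized, history-dependent plan is *feasible* if the follower's expected onward reward is at least $\ell_i$ after every positive-probability history ending at $i$. Planning with participation constraints [18], with a common discount factor, is the case of zero floors.

**Theorem 5.1 (Exact planning).** There is a polynomial-time algorithm that, given a floored MDP and an initial node, either reports infeasibility or returns the leader's exact optimal value and an optimal plan with at most $2|V|$ memory states.

**Outline of the algorithm.** Preprocessing makes all floors zero and removes infeasible nodes. We then maintain a set $F$ of *frozen* nodes with known optimal values $v_j$. Let $M_F$ be the unconstrained MDP in which each $j\in F$ is terminal, paying $v_j$ to the leader and $0$ to the follower. For $i\notin F$, let $h_i(\lambda)$ be the optimal value of $M_F$ from $i$ under the assessment $v+\lambda u$. It is convex and piecewise linear in $\lambda$.

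> **Algorithm 1: Weight Descent.** Start with $F=\emptyset$. While $F\ne V$:
>
> 1. For each $i\notin F$, find the least minimizer of $h_i$ on $[0,\infty)$. Let $\lambda$ be the largest of these.
> 2. Among deterministic stationary policies of $M_F$ that are optimal at weight $\lambda$ from every node, find $\pi^+$ and $\pi^-$, which respectively maximize and minimize the follower's utility.
> 3. If $\lambda=0$, set $v_i=h_i(0)$ for all $i\notin F$ and stop.
> 4. For $i\notin F$, solve $\bar u_i=\max\{0,q_i\}$, where $q_i=r^F(i,\pi^-(i))+\sum_{j\notin F}P(j\mid i,\pi^-(i))\,\bar u_j$.
> 5. For all $i$ with $\bar u_i=0$, set $v_i=h_i(\lambda)$. Add these nodes to $F$.

*Proof sketch.* At weight $\lambda$, the policy $\pi^+$ meets every floor and $\pi^-$ does not. Mixing them keeps the assessment optimal and brings some node exactly to its floor. Lower weights cannot improve on that node's plan, so it can be frozen. Appendix D has the full proof, and the proof of the following consequence.

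**Corollary 5.2.** In a turn-taking game, $\mathrm{OPT}$ and an optimal finite-memory policy can be computed in polynomial time given $p$. Computing $\mathrm{OPT}$ is therefore polynomial-time equivalent to computing the values of zero-sum turn-taking discounted games. For every fixed $\delta$ it takes polynomial time.

## 6 Concluding discussion

The complexity of commitment depends on how the assessment weight can move. At any fixed discount factor, turn-taking games can be solved in polynomial time, while $2\times2$ simultaneous stages make the problem undecidable. Several questions remain.

**Few states.** Our games grow with the simulated machine. We do not know the least number of states for which Commit is undecidable, or whether any fixed number suffices.

**Perturbed games.** The reduction relies on exact relations among rewards and probabilities. Generic games may be easier.

**Unequal patience.** With different discount factors, the weight drifts even when no constraint binds. Algorithm 1 does not cover this case.

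## A Equilibrium derivations

### A.1 Proof of Proposition 3.2

Suppose (1) fails for $(h,b,b')$. The follower then gains by playing $b'$ at $(h,b)$ and his optimal zero-sum strategy afterwards, while obeying everywhere else.

Conversely, suppose (1) holds. Let the leader answer the first disobedience with her optimal zero-sum strategy. Fix any pure strategy of the follower. The events "he first disobeys at $(h,b)$, by playing $b'$" are disjoint, and each has the probability that $(h,b)$ has under the plan. On each such event, his expected onward utility is at most the conditional mean of $D(s,a_\tau,b')$. Summing (1) over these events with factors $\delta^\tau$ shows that he does not gain.

The set $K_s$ is nonempty, since the leader can play any stationary strategy and recommend a best response to it. Now identify a plan with the probabilities it assigns to finite histories. These vectors form a compact convex subset of $[0,1]^{\mathbb N}$, defined by linear flow equations. The utilities and the left sides of (1) are linear in them, and continuous because of discounting. Hence $K_s$ is compact and convex. ∎

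### A.2 Proof of Theorem 3.3

A plan is incentivizable exactly when (1) holds in the first round and every continuation reached with positive probability is incentivizable. The first-round constraints for different recommendations are separate, and each is homogeneous in the probability of its recommendation. So $v+\lambda u$ is maximized by a plan with a single first recommendation $b$.

Fix $b$, and let
$$C_a=(r^L,r^F)(s,a,b)+\delta\sum_tP(t\mid s,a,b)K_t.$$
The leader chooses a distribution $x$ on $A_s$ and points $(v_a,u_a)\in x_aC_a$. These choices form a compact convex set. She maximizes $\sum_a(v_a+\lambda u_a)$ subject to $\sum_a(u_a-x_aD(s,a,b'))\ge0$ for all $b'\neq b$. The Lagrangian is
$$\sum_a\Big(v_a+(\lambda+|\mu|)u_a-x_a\sum_{b'\ne b}\mu_{b'}D(s,a,b')\Big).$$
It is affine in each side's variables, and the maximizing side is compact. The minimax theorem therefore lets us exchange the maximum with $\inf_\mu$. Both sides are $-\infty$ if $b$ is infeasible. For fixed $\mu$, the maximum is the inner maximum in (2). ∎

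## B Proof of Theorem 4.1

### B.1 Proof of Lemma 4.2

*Part 1.* We bound (2) at $\lambda=1+z$. Since $p(\bot)=0$, we have $D(s,y,\text{defect})=\alpha y$.

For $b=\text{comply}$, take $\mu=(\alpha-1)z\ge0$. The new weight is $1+\alpha z$, and the terms in $y$ cancel:
$$(1-\alpha)y+(1+\alpha z)(\alpha-1)y-(\alpha-1)z\cdot\alpha y=0.$$
What remains is
$$\delta\rho\,G_t(1+\alpha z)=\kappa_s\big(z^2-\Delta_t(\alpha z)/\alpha^2\big).$$

For $b=\text{defect}$, take $\mu=0$. The result is at most $-L+2|\alpha z|$. Since $2|\alpha z|\le\kappa_sz^2+\alpha^2/\kappa_s$, this is at most $\kappa_s(z^2-1)$. The two bounds give the claim.

*Part 2.* The expected discounted continuation is
$$(w',u')=\delta\rho\,T_t(\alpha z)=\kappa_s(-z^2,\ 2z/\alpha).$$
We have $|u'|=2\delta\rho\kappa_t|\alpha z|\le2$, so the leader can mix with $\mathbb E[y]=u'$. Complying gives the follower $u'+(\alpha-1)u'=\alpha u'$, which is also what defecting gives. Thus (1) holds. The stage rewards sum to zero, so the outcome is $(w',\alpha u')=T_s(z)$. ∎

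### B.2 Proof of Lemma 4.4

Give ZERO and DEC nodes height $0$. Give an AND or OR node height one more than the largest height of its successors. Heights are well defined and below $m$, because every cycle contains a DEC node. Put $\kappa_s=\delta^{\mathrm{height}(s)}$.

We turn nodes into states as follows. Unspecified rewards are zero, and unassigned probability goes to $\bot$.

- **ZERO.** Pay $(r^L,r^F)=(-3,2)$ and move to $\bot$. Then $(w,u)=(-1,2)=T_s(1)$ and $\Delta_s(z)=(z-1)^2$.
- **OR.** The leader picks a successor $t$, which is reached with probability $\kappa_s/(\delta\kappa_t)\le1$. By (2), $\Delta_s$ is the minimum of the two successors' deficits.
- **AND.** Chance picks a successor $t$ uniformly, which is then reached with probability $\kappa_s/(\delta\kappa_t)$. By (2), $\Delta_s$ is the average of the two successors' deficits.
- **$\mathrm{DEC}_i$.** Use a scaling state with $\alpha=k_i$ and $\rho=1/(\delta k_i^2\kappa_t)$. This is at most $1$ because $k_i\ge\delta^{-m}$, and it gives $\kappa_s=1$ as required.

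*Part 1.* Each $G_s$ grows at most linearly, so there is a $Z>0$ such that all deficits are positive on $[Z,\infty)$. We prove the claim for $z\ge2^{-j}Z$ by induction on $j$, and for fixed $j$ by induction on height.

The ZERO and OR cases are immediate. At an AND node, the deficit is nonnegative and vanishes only if both successors' deficits do. The two accepted vectors then coincide, because the encoding is injective.

At a $\mathrm{DEC}_i$ node, $k_iz\ge2z$, so the induction hypothesis applies to $\Delta_t(k_iz)$. By Lemma 4.2(1), $\Delta_s(z)\ge0$, and equality forces $\Delta_t(k_iz)=0$. In that case $k_iz=z(n)$ for some $n$ accepted by $t$. Hence $z=z(n+e_i)$, and $s$ accepts $n+e_i$.

*Part 2.* Induct on the derivation of acceptance. The ZERO case was noted above. At an OR or AND node, choosing a successor $t$ whose continuation is $T_t(z)$ is worth $(\kappa_s/\kappa_t)T_t(z)=T_s(z)$. At a DEC node, apply Lemma 4.2(2), using $k_i\,z(n+e_i)=z(n)\le1$. ∎

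### B.3 Programs that check a Turing machine

**Lemma B.1.** From a Turing machine one can compute a two-counter countdown program whose start node accepts all of $\mathbb N^2$ if and only if the machine never halts on the blank tape.

*Proof.* Let $\Gamma$ be the set of cell contents: a tape symbol, together with the machine's state if the head is on that cell. A local rule $f:\Gamma^3\to\Gamma$ gives a cell's next content from the contents of its left neighbor, itself and its right neighbor. It maps three blanks to a blank. Let $\gamma_0$ be the initial content of cell $0$, where the head starts.

Put $\eta_1=(2,0)$, $\eta_2=(1,1)$ and $\eta_3=(0,2)$. Define $c:\mathbb Z^2\to\Gamma$ to be blank outside $\mathbb N^2$, with $c(0)=\gamma_0$ and
$$c(n)=f\big(c(n-\eta_1),c(n-\eta_2),c(n-\eta_3)\big)\qquad\text{for }n\in\mathbb N^2\setminus\{0\}.$$
By induction, $c(\tau+x,\tau-x)$ is the content of cell $x$ at time $\tau$, and $c(n)$ is blank when $n_1+n_2$ is odd. So the machine halts exactly when some $c(n)$ contains a halting state.

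We first build auxiliary nodes. An arrow points to the successor of a DEC node.

- $X_i=\mathrm{OR}(\mathrm{ZERO},\ \mathrm{DEC}_i\to X_i)$ accepts the vectors whose other coordinate is zero. Prefixing decrements and taking ORs gives a test for "$n-\eta_j\notin\mathbb N^2$".
- $\mathrm{POS}=\mathrm{OR}(\mathrm{DEC}_1\to\mathrm{ALL},\ \mathrm{DEC}_2\to\mathrm{ALL})$, where $\mathrm{ALL}=\mathrm{OR}(\mathrm{ZERO},\mathrm{POS})$, accepts the nonzero vectors.
- A DEC node that is its own successor accepts nothing, and serves as an empty OR. Larger ANDs and ORs are built from binary ones.

For each $\gamma\in\Gamma$, let $[\gamma]$ be the OR of the nodes
$$\mathrm{AND}\big(\mathrm{POS},\ Y_1(\gamma_1),\ Y_2(\gamma_2),\ Y_3(\gamma_3)\big)\quad\text{over all triples with }f(\gamma_1,\gamma_2,\gamma_3)=\gamma,$$
together with ZERO if $\gamma=\gamma_0$. Here $Y_j(\gamma')$ decrements by $\eta_j$ and continues to $[\gamma']$. When $\gamma'$ is blank, it may alternatively pass the test "$n-\eta_j\notin\mathbb N^2$".

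Every cycle contains a DEC node. By induction on $n_1+n_2$, the node $[\gamma]$ accepts $n$ exactly when $c(n)=\gamma$. Let the start node be the OR of all $[\gamma]$ for which $\gamma$ contains no halting state. ∎

### B.4 Hardness

Apply Lemma 4.4 to this program, and call its start node $s_*$. Add an initial state $o$ with zero rewards and no choices. It moves uniformly to one of three scaling states, each with $\rho=1$:

- $I_1$ and $I_2$, with factors $1/k_1$ and $1/k_2$ and successor $o$;
- $R$, with factor $-1$ and successor $s_*$.

Their curvatures are $\kappa_{I_i}=\delta\kappa_o/k_i^2$ and $\kappa_R=\delta\kappa_{s_*}$. Set
$$\theta=\kappa_o=\frac{\delta^2\kappa_{s_*}}{3-\delta^2(k_1^{-2}+k_2^{-2})}\in(0,1),$$
so that $\kappa_o=\frac\delta3(\kappa_{I_1}+\kappa_{I_2}+\kappa_R)$. By definition, $\mathrm{OPT}=\theta\,(1-\Delta_o(-1))$.

For $z\in[-1,0)$, all three factors satisfy $\alpha z\ge z$. Equation (2) and Lemma 4.2(1) give
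$$\Delta_o(z)\ \ge\ \sum_{i=1}^2\frac{\delta^2}{3}\min\{k_i^{-2},\,\Delta_o(z/k_i)\}\ +\ \frac{\delta\kappa_R}{3\kappa_o}\min\{1,\,\Delta_{s_*}(-z)\}. \tag{3}$$
The last term is nonnegative by Lemma 4.4(1). Let $\xi$ be the infimum of $\Delta_o$ on $[-1,0)$, which is finite. If $\xi<0$, then (3) gives $\xi\ge\frac{2\delta^2}{3}\xi$, which is impossible. Hence $\Delta_o\ge0$ on $[-1,0)$, and $\mathrm{OPT}\le\theta$.

*Suppose $\mathrm{OPT}=\theta$.* By (3), $\Delta_o(z)=0$ forces $\Delta_o(z/k_i)=0$ for both $i$, and also $\Delta_{s_*}(-z)=0$. Starting from $z=-1$, we obtain $\Delta_{s_*}(z(n))=0$ for every $n\in\mathbb N^2$. By Lemma 4.4(1), every $n$ is accepted, so the machine never halts.

*Suppose the machine never halts.* The leader keeps a number $z$, initially $-1$. At $I_1$, $I_2$ or $R$, she uses the mixed action of Lemma 4.2(2), recommends *comply*, and replaces $z$ by $\alpha z$. On reaching $s_*$ she holds $z=z(n)$ for some $n$, and follows the plan of Lemma 4.4(2).

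The targets $T_s(z)$ along this plan are bounded and satisfy the same one-step equations as its onward utilities. At $o$ this follows from the choice of $\kappa_o$, and at the three scaling states from Lemma 4.2(2). By discounting, the targets equal the onward utilities. So (1) holds everywhere, and the plan yields $(w,u)=T_o(-1)=(-\theta,-2\theta)$. The leader receives $v=w-u=\theta$.

Thus $\mathrm{OPT}\ge\theta$ exactly when the machine never halts. The plan above always recommends *comply*, so it needs no signals. If the machine halts, the value without signals is at most $\mathrm{OPT}<\theta$. The reduction therefore covers that variant too.

**The first move.** Given a machine $M$ and $j\in\{0,1\}$, let $M_j$ be a machine that halts exactly when $M$ outputs $j$. Build the two corresponding games, with thresholds $\theta_0$ and $\theta_1$. In a new initial state, the leader picks $j$, receives $-\delta\theta_j$, and enters game $j$.

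If $M$ outputs $j$, choice $j$ has negative value and the other choice has value zero. Every optimal policy then makes the other choice with probability one. An algorithm approximating the first-round probabilities within $1/3$ would separate the machines that output $0$ from those that output $1$. These two sets are recursively inseparable.

### B.5 Membership in $\Pi_1^0$

Let $C$ bound all onward utilities in absolute value. For each $H$, form a finite linear system in the history probabilities of the first $H$ rounds, omitting all rewards from round $H$ onwards. It consists of:

- the flow equations and nonnegativity;
- the constraints (1) for rounds $\tau<H$, relaxed by $C\delta^{H-\tau}$;
- the requirement that the leader's utility be at least $\theta-C\delta^H$.

If $\mathrm{OPT}\ge\theta$, every such system is feasible. Conversely, if all are feasible, extend their solutions to plans and take a convergent subsequence. The limit satisfies (1) and has value at least $\theta$.

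Shapley's equations define $p$ in the first-order theory of the reals, so feasibility of each system is decidable by Tarski's theorem. Hence Commit is in $\Pi_1^0$. ∎

## C Proof of Theorem 4.5

### C.1 Hardness

Take a quantified Boolean formula on $x_1,\dots,x_d$ in prenex conjunctive normal form. Start $d$ counters at $\mathbf 1=(1,\dots,1)$, and read $x_i$ as true when counter $i$ equals $1$. Build a program as follows.

- The $i$th quantifier is an OR node (for $\exists$) or an AND node (for $\forall$). One branch decrements counter $i$ and the other does not. Both continue to the next quantifier or, after the last one, to the clauses.
- The clauses are evaluated by AND and OR nodes.
- A literal on $x_i$ allows one optional decrement of each other counter. It then decrements counter $i$ if the literal is positive, and ends in ZERO.

This program is acyclic, and its start node accepts $\mathbf1$ exactly when the formula is true.

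Apply Lemma 4.4 and put $\zeta=z(\mathbf 1)$. Add an initial scaling state with $\alpha=-\zeta$ and $\rho=1$ leading to the start node, and let $\theta$ be its curvature. If the formula is true, Lemmas 4.2 and 4.4 give $\mathrm{OPT}=\theta$.

For the other case, let $z$ be a positive integer multiple of $\zeta$, and let $s$ be a node from which all paths have at most $j$ edges. We claim that either $z=z(n)$ for some $n$ accepted by $s$, or $\Delta_s(z)\ge\zeta^{2j+2}$.

At ZERO the claim holds because $1/\zeta$ is an integer. In the induction of B.2, an OR node loses nothing, an AND node loses a factor of at most $2$, and a $\mathrm{DEC}_i$ node loses a factor of at most $k_i^2$. Both factors are at most $\zeta^{-2}$, which proves the claim.

A false formula therefore gives $\mathrm{OPT}\le\theta(1-\zeta^{2m})$, where $m$ is the number of nodes. The gap has polynomially many bits, and this remains true after all rewards are scaled into $[-1,1]$.

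### C.2 Membership in PSPACE

Let $N$ be the input length. Process the states in reverse topological order. For each $s$, we compute $p(s)$ and a finite list $E_s\subseteq K_s$ of rational points $(v,u)$ such that $G_s(\lambda)=\max_{E_s}(v+\lambda u)$ for all $\lambda\ge0$. We begin with $E_\bot=\{(0,0)\}$. The value $p(s)$ is found by enumerating the bases of a matrix game's linear program.

Suppose the earlier lists contain $M$ points in total. The breakpoints of their functions $G_t$ cut $[0,\infty)$ into at most $M$ intervals. Fix $b$. On the $j$th interval, $Q_{s,a,b}(\lambda)=v_{aj}+\lambda u_{aj}$, for a point $(v_{aj},u_{aj})$ in the set $C_a$ of A.2. The term for $b$ in (2) is the dual of the linear program
$$\max\sum_{a,j}x_{aj}(v_{aj}+\lambda u_{aj})$$
subject to
$$x\ge0,\qquad \sum_{a,j}x_{aj}=1,\qquad \sum_{a,j}x_{aj}\big(u_{aj}-D(s,a,b')\big)\ge0\quad(b'\ne b).$$

If this program is feasible, let $\mu$ be an optimal dual solution. By complementary slackness, an optimal $x$ uses only points that attain $Q_{s,a,b}(\lambda+|\mu|)$. By convexity, each such point equals the point of an interval containing $\lambda+|\mu|$. So the columns of at most two adjacent intervals suffice.

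For each $b$ and each pair of adjacent intervals (or the sole interval, if there is only one), restrict the program to those at most $2|A_s|$ columns. Let $E_s$ consist of the utility pairs of all basic feasible solutions of these restricted programs. They do not depend on $\lambda$, and there are at most $M\cdot2^{O(N)}$ of them.

Each new number is obtained from polynomially many earlier numbers through sums, products and determinants of polynomial dimension. Storing fractions unreduced, the largest bit length grows by a factor $\mathrm{poly}(N)$ per state. All intermediate data therefore have length $2^{\mathrm{poly}(N)}$.

Each stage uses only enumeration, comparison, integer arithmetic and determinants. These need work space polylogarithmic in the length of the data, since determinants are computable in uniform $\mathrm{NC}^2$ [2]. So each stage runs in space $\mathrm{poly}(N)$. We compose the at most $N$ stages by recomputing any bit of an earlier output when it is needed. This evaluates $G_{s_0}(0)$ in polynomial space. ∎

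## D Proofs for turn-taking games

### D.1 Proof of Theorem 5.1

**Preprocessing.** Repeatedly delete nodes without actions, and actions that can reach a deleted node. Then compute the follower's maximum utility in the remaining unconstrained MDP, delete the nodes where it is below the floor, and repeat. By induction, no feasible plan uses a deleted node or action. At termination, the follower-optimal stationary policy is feasible from every remaining node. We report infeasibility if the initial node was deleted.

Next replace $r^F(i,c)$ by $r^F(i,c)-\ell_i+\sum_jP(j\mid i,c)\ell_j$. This lowers every onward utility at $i$ by $\ell_i$, so all floors become zero. Let $G_i(\lambda)$ be the supremum of $v+\lambda u$ over feasible plans from $i$. It is nondecreasing in $\lambda$, because $u\ge0$.

**Invariant.** Let $\Lambda$ be the weight of the previous iteration, with $\Lambda=\infty$ initially. We maintain two properties.

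- **(a)** Each $j\in F$ has a feasible plan with utilities $(v_j,0)$, and $G_j(\lambda')\le v_j$ for $0\le\lambda'\le\Lambda$.
- **(b)** For each $i\notin F$, the function $h_i$ attains its minimum over $[0,\infty)$ at some point not exceeding $\Lambda$.

Initially (a) is vacuous. Property (b) holds because the final slope of $h_i$ is the follower's maximum utility, which is nonnegative.

**One iteration.** By (b), the weight $\lambda$ of step 1 exists and satisfies $\lambda\le\Lambda$. When a feasible plan first enters $F$, at a node $j$, its continuation has assessment at most $v_j$ by (a). Hence
$$G_i(\lambda)\le h_i(\lambda)\qquad(i\notin F). \tag{4}$$

Call an action *tight* if it attains the maximum in the Bellman equation of $M_F$ at weight $\lambda$. A plan is optimal at that weight exactly when it almost surely uses only tight actions. Optimizing the follower's utility over tight actions is an ordinary MDP problem, which gives $\pi^+$ and $\pi^-$.

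Their follower utilities $u_i^+$ and $u_i^-$ are the right and left derivatives of $h_i$ at $\lambda$. By step 1, $u_i^+\ge0$ for all $i\notin F$. If $\lambda>0$, then $u_i^-<0$ at any node whose least minimizer is $\lambda$.

Define the *high mode* of this iteration to follow $\pi^+$ until reaching $F$, and then use the plan from (a). It is feasible and has assessment $h_i(\lambda)$ from $i$. If $\lambda=0$, it is optimal by (4), which justifies step 3.

Now let $\lambda>0$. Step 4 is an optimal stopping problem. It has a unique solution, computable by linear programming. Define the *low mode* as follows. At a node $i\notin F$ with $q_i<0$, first switch to the high mode with probability
$$\beta_i=\frac{-q_i}{u_i^+-q_i}\in(0,1].$$
If $q_i\ge0$ or no switch occurs, play $\pi^-(i)$ and stay in the low mode. On reaching $F$, use the plan from (a).

Since $\beta_iu_i^++(1-\beta_i)q_i=0$, the vector $\bar u$ solves the linear equations for the follower's utility on arrival in the low mode. That utility is therefore $\bar u_i\ge0$. His utility given only the history is an average over modes, so it is also nonnegative. The low mode is thus feasible. It uses only tight actions before reaching $F$, so its assessment is $h_i(\lambda)$.

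The set $Z=\{i\notin F:\bar u_i=0\}$ is nonempty. Otherwise $\bar u=q$, which forces $\bar u=u^-$, and $u^-$ has a negative entry.

From $i\in Z$, the low mode has utilities $(h_i(\lambda),0)=(v_i,0)$. By monotonicity and (4), $G_i(\lambda')\le v_i$ for all $\lambda'\le\lambda$. This restores (a) with $\Lambda=\lambda$.

In $M_{F\cup Z}$, the values at weight $\lambda$ are unchanged, since they still solve the Bellman equations. The policy $\pi^-$ remains optimal there, and now gives the follower $\bar u_i>0$ at each remaining node. So each new $h_i$ has a positive subgradient at $\lambda$, which restores (b).

**Output.** There are at most $|V|$ iterations, with two modes each. By (a) and (4), $v_i=G_i(0)$ at every node, and the plans above attain these values. A plan only needs to remember its current mode.

**Running time.** The value $h_i(\lambda)$ is the minimum of $y_i$ subject to
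$$y_j\ge r^L(j,c)+\lambda r^F(j,c)+\sum_{l\notin F}P(l\mid j,c)\,y_l+\sum_{l\in F}P(l\mid j,c)\,v_l$$
for all $j\notin F$ and all actions $c$. Treating $\lambda\ge0$ as a variable, step 1 minimizes $(y_i,\lambda)$ lexicographically. The polyhedron contains no line, so the optimum is attained at a vertex. The other steps are also linear programs.

It remains to bound the numbers. Earlier values $v_l$ occur only in right-hand sides, and the coefficient matrices consist of input data. By Cramer's rule, each iteration multiplies a common denominator of all weights and values, and a bound on their magnitudes, by at most $2^{\mathrm{poly}(N)}$. Here $N$ is the original input length. Bit lengths therefore grow additively and stay polynomial. The quantities $u^\pm$, $\bar u$ and $\beta$ come from linear systems that do not involve the $v_l$. ∎

### D.2 Proof of Corollary 5.2

Create a node for each state $s$ and for each pair $(s,c)$, where $c$ is an action of the player who moves at $s$. From $s$, action $c$ leads to $(s,c)$ with probability one and no reward. From $(s,c)$, the game's rewards are paid, and the process moves to $t$ with probability $\delta P(t\mid s,c)$.

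If the follower has a choice at $s$, give $(s,c)$ the floor $\max_{c'\ne c}D(s,c')$. Give all other nodes a floor below every possible onward utility. Feasibility is then exactly condition (1). Apply Theorem 5.1, and add the punishment of Proposition 3.2 as one more memory state. In a turn-taking game, that punishment is read off from $p$ by minimizing $D$ at each leader state.

Conversely, if $r^L=-r^F$, then $\mathrm{OPT}=-p(s_0)$, which gives the equivalence. Finally, zero-sum turn-taking games with a fixed discount factor can be solved in polynomial time [9]. ∎
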